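\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{Exact Dimension Reduction of Mixing Markov Chains\\ by Randomized Finite-Window Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregation lowers the dimension of a probability distribution by merging its outcomes. Applied to the states of a Markov chain, it usually destroys the Markov property. We study the relaxation in which one fixed rule computes each output symbol from a bounded window of the chain and of an independent i.i.d.\ noise. For finite, irreducible, aperiodic, stationary chains with transition matrices $P$ and $Q$, we prove that such a rule can turn the first chain exactly into the second if and only if two conditions hold: the Jordan blocks of $Q$ with nonzero eigenvalue fit into distinct Jordan blocks of $P$, and $Q$ has a closed walk of every length for which $P$ has one. For rational matrices, the criterion can be tested in polynomial time and a fair die suffices as noise. Whenever the conversion is possible, the rule can also be chosen to approximate any stationary coupling of the two chains. In particular, the mutual information rate can be brought arbitrarily close to the smaller of the two entropy rates.
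\end{abstract}

\section{Introduction}

Probabilistic models with many states are expensive to store, estimate and analyze, and one often wishes to replace them with smaller ones. The basic operation for this purpose is \emph{aggregation}, in which a random variable $X$ is replaced by a function of $X$ that takes fewer values. For a Markov chain, aggregation raises a difficulty that has no counterpart for a single distribution. A function of a Markov chain is in general not a Markov chain, so a smaller alphabet need not give a smaller model. One would like to know which small chains can be obtained \emph{exactly} from a given large one by local processing.

Several lines of work bear on this question. In \cite{V12}, Vidyasagar introduces an entropic distance between distributions of different dimensions and shows that optimal reductions are aggregations. In \cite{CGV}, Cicalese et al.\ give an approximation algorithm for that distance. In \cite{Bruno}, which is our starting point, Bruno proves that finding the aggregation closest in relative entropy is strongly NP-hard, and approximates it within one bit. His reduction shows that it is already hard to decide whether a prescribed distribution is an aggregation of another.

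For Markov chains, the theory of lumpability \cite{KS,RP} gives conditions under which a \emph{given} function of the chain is Markov, and approximate aggregation in relative entropy is studied in \cite{DMM}. In \cite{BT}, Boyle and Tuncel show that reading a window of symbols is more powerful than reading one symbol, even for memoryless sources (see also \cite{Smo,Keller} and the survey \cite{BP}). If the window may be unbounded, mixing chains of equal entropy can always be coded into each other \cite{KeS}.

Two constructions are closer to ours. In \cite{DF}, Diaconis and Fill generate a chain with matrix $Q$ from a chain with matrix $P$ whenever $\Lambda P=Q\Lambda$ for a stochastic matrix $\Lambda$. Their sampler is randomized, and its output depends in general on the whole past. On the other hand, if $P=AB$ and $Q=BA$ with $A,B$ stochastic, a window of two symbols suffices: one samples the intermediate state. Sequences of such factorizations are known as strong shift equivalences. In \cite{BKR}, Boyle, Kim and Roush construct them for positive matrices with a single nonzero eigenvalue, and along paths of positive matrices with a fixed Jordan form away from zero. Their existence for general positive rational matrices with the same Jordan form away from zero is the subject of a conjecture recorded in \cite[Section 5]{BoyleOpen}, which we neither use nor prove.

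We also mention that the decay of correlations does not, for general processes, determine what a finite window can produce. There are finitely dependent processes that are not finite-window functions of any i.i.d.\ sequence \cite{BGM,HL}.

In this paper, we determine all pairs of finite, irreducible and aperiodic chains such that a randomized finite-window rule turns the first into the second. The only obstructions are the Jordan form away from zero and the lengths of closed walks. The theorem holds for arbitrary real transition probabilities, zero entries included. When both chains have a single nonzero eigenvalue, it is closely related to \cite{BKR}. Our contribution concerns sources with memory, whose correlations must be passed on exactly.

In Section \ref{sec:prelim}, we state the problem. In Section \ref{sec:nec}, we derive the two obstructions, and in Section \ref{sec:suf} we prove that there are no others and deduce a classification. In Section \ref{sec:approx}, we show that an exact reduction, when one exists, can retain almost as much information as the entropy rates allow.

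\section{Statement of the Problem and Mathematical Preliminaries}\label{sec:prelim}

Throughout, $P$ and $Q$ are irreducible and aperiodic stochastic matrices on $[n]=\{1,\dots,n\}$ and $[m]$, with stationary distributions $\pi_P$ and $\pi_Q$. The \emph{$P$-chain} is the stationary Markov chain $X=(X_t)_{t\in\mathbb Z}$ with matrix $P$. We denote by $\Omega_P$ the set of its paths, that is, the sequences $x$ with $P(x_{t-1},x_t)>0$ for all $t$. Vectors are rows, and $\delta_a$ is the $a$-th unit vector. A vector is \emph{zero-sum} if its coordinates add up to $0$.

We call a process $Y$ a \emph{sliding aggregation} of $X$ if
\begin{equation}\label{eq:rule}
Y_t=\varphi(X_{t-R},\dots,X_{t+R};\ \xi_{t-R},\dots,\xi_{t+R}),\qquad t\in\mathbb Z,
\end{equation}
for some integer $R\ge0$, some function $\varphi$, and some finite-valued i.i.d.\ sequence $\xi$ independent of $X$. For a memoryless source, with $R=0$ and no noise, this is the aggregation of \cite{Bruno}. We write $Q\in\cA(P)$ if some sliding aggregation of the $P$-chain has the law of the $Q$-chain.

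\begin{Problem}
Given $P$, determine $\cA(P)$.
\end{Problem}

Dimension reduction is the case $m<n$, but we do not need this restriction. For $\lambda\in\mathbb C$, let $J_P(\lambda,j)$ be the number of Jordan blocks of $P$ with eigenvalue $\lambda$ and size at least $j$. Our two conditions are
\begin{align}
&J_Q(\lambda,j)\le J_P(\lambda,j) &&\text{for all }\lambda\neq0\text{ and }j\ge1,\tag{S}\label{S}\\
&\tr P^k>0\ \Longrightarrow\ \tr Q^k>0 &&\text{for all }k\ge1.\tag{C}\label{C}
\end{align}
For diagonalizable matrices, \eqref{S} says that the nonzero eigenvalues of $Q$ occur among those of $P$, with multiplicity. Condition \eqref{C} holds automatically if $Q$ has a positive diagonal entry.

Each condition provides one ingredient of the construction.

\begin{Lemma}\label{lem:link}
If \eqref{S} holds, there is an $m\times n$ stochastic matrix $\Lambda$ with positive entries such that $\Lambda P=Q\Lambda$ and such that $v\Lambda=0$ implies $vQ^m=0$. If $P$ and $Q$ are rational, $\Lambda$ can be chosen rational.
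\end{Lemma}

\begin{proof}
Write the space of zero-sum vectors of $\R^m$ as $V_1\oplus V_0$, where $Q$ is invertible on $V_1$ and nilpotent on $V_0$. Define $W_1\subset\R^n$ in the same way for $P$. The eigenvalue $1$ is simple for both matrices. Hence, by \eqref{S}, the elementary divisors of $Q|_{V_1}$ can be matched to distinct elementary divisors of $P|_{W_1}$ that they divide. This gives an injective linear map $V_1\to W_1$ that intertwines $Q$ and $P$, defined over $\mathbb Q$ in the rational case.

Extend the map by $\pi_Q\mapsto\pi_P$ and $V_0\to0$, and let $\Lambda_0$ be its matrix. Then $\Lambda_0P=Q\Lambda_0$. The rows of $\Lambda_0$ sum to $1$, since the map preserves coordinate sums. Each matrix $\Lambda_0P^k$ has these two properties and has kernel $V_0$. Its rows converge to $\pi_P$, so it is positive for large $k$.
\end{proof}

A quantity indexed by $t$ and depending on $x\in\Omega_P$ is \emph{local} if it is a fixed function of $x_{t-R},\dots,x_{t+R}$ for some $R$. The next statement is a special case of Boyle's Extension Lemma \cite{Boyle83}, \cite[Section 10.3]{LM}, obtained by extending a code defined on one periodic orbit. It involves no probabilities.

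\begin{Lemma}[Boyle]\label{lem:track}
If \eqref{C} holds, there are local symbols $\psi_t=\psi_t(x)$ such that $(\psi_t)_{t\in\mathbb Z}\in\Omega_Q$ for every $x\in\Omega_P$.
\end{Lemma}

We call $\psi$ the \emph{track}. After a shift, we may assume that $\psi_t$ depends only on symbols $x_j$ with $j\le t$.

\section{Obstructions}\label{sec:nec}

In this section, we prove that both conditions are necessary. The Ramsey argument in the second part is the usual one for sliding-window processes (see \cite{AF}).

\begin{Theorem}\label{th:nec}
If $Q\in\cA(P)$, then \eqref{S} and \eqref{C} hold. This remains true if the noise in \eqref{eq:rule} takes values in an arbitrary probability space and $\varphi$ is measurable.
\end{Theorem}

\begin{proof}
Let $F(a,i)=\Pr\{X_R=i\mid Y_0=a\}$ and $G(j,b)=\Pr\{Y_0=b\mid X_{-R}=j\}$. For $k\ge1$, the windows of $Y_0$ and $Y_{2R+k}$ are disjoint. The Markov property of $X$ therefore gives
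\[
Q^{2R+k}=FP^kG .
\]
Let $W$ be the span of the rows of all the matrices $FP^k$, $k\ge1$. It is invariant under $P$, and $(vP)G=(vG)Q$ for $v\in W$. The image $WG$ is the row space of $Q^{2R+1}$, on which $Q$ has all of its Jordan blocks with nonzero eigenvalue. Thus these blocks belong to a quotient of a restriction of $P$. For any operator $T$, we have
\[
J_T(\lambda,j)=\dim\big(\ker(T-\lambda)\cap\operatorname{im}(T-\lambda)^{j-1}\big).
\]
This number cannot increase under restriction to an invariant subspace or, by duality, under passage to a quotient. This proves \eqref{S}.

Suppose now that $\tr P^k>0$. With positive probability, $X$ agrees on $[-R,k+R]$ with a fixed path of period $k$, and we condition on this event. Group the noise into consecutive blocks $\zeta_1,\zeta_2,\dots$ of length $k$, starting at time $-R$. If $sk\ge2R+1$, there is a function $\Phi$ with
\[
Y_0=\Phi(\zeta_1,\dots,\zeta_s),\qquad Y_k=\Phi(\zeta_2,\dots,\zeta_{s+1}).
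\]
Color each set $\{i_1<\dots<i_s\}\subset[c]$ by $\Phi(\zeta_{i_1},\dots,\zeta_{i_s})$. For $c$ large, Ramsey's theorem gives, for every value of the noise, a set of size $s+1$ whose $s$-subsets all have the same color. Since the $\zeta_i$ are i.i.d., the set $[s+1]$ has this property with probability at least $\binom{c}{s+1}^{-1}$. Hence $\Pr\{Y_0=Y_k\}>0$, that is, $\tr Q^k>0$.
\end{proof}

\section{Construction}\label{sec:suf}

In this section, we prove the converse of Theorem \ref{th:nec}. We start from the sampler of Diaconis and Fill associated with $\Lambda$. It forgets its initial state exponentially fast, but in general never completely. We add a small feedback term that cancels the remaining dependence in a bounded number of steps. The feedback is driven by a signal whose average over $X$ is zero, so it does not change the law of the output. Finally, we convert exact forgetting into a finite window.

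We begin with this last step. Its proof uses a marker construction in the style of Krieger \cite{Krieger}, and coalescence as in \cite{PW}.

\begin{Lemma}\label{lem:sync}
Let $G$ be a finite, strongly connected, aperiodic digraph, and let $o$ map a finite set $\Sigma$ onto its vertices. For $x\in\Omega_P$, let $(\psi_t)$ be a local path in $G$, and let $B_t$ be local stochastic matrices on $\Sigma$. Consider the chain that moves from $\sigma_{t-1}$ to $\sigma_t$ according to $B_t$, with outputs $o(\sigma_t)$. Assume that:
\begin{enumerate}
\item[(a)] $B_t(\sigma,\sigma')>0$ if and only if $(o(\sigma),o(\sigma'))$ is an edge of $G$;
\item[(b)] for some $d$, and for all $x$ and $s$, the law of $(o(\sigma_t))_{t\ge s+d}$ does not depend on the starting state $\sigma_s$.
\end{enumerate}
Then there is a rule of the form \eqref{eq:rule} whose output, given $X=x$, has the law in (b) on every half-line $[s+d,\infty)$. If the $B_t$ are rational, the noise can be taken uniform on a finite set.
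\end{Lemma}

\begin{proof}
Fix $x$. Let $\gamma$ be the smallest positive entry of the finitely many possible matrices $B_t$. By (a), there is $k$ such that every product of $k$ consecutive matrices has all its entries at least $\gamma^k$. We construct two kinds of moves that erase the current state, and then schedule them.

\emph{Block moves.} Choose $\ell\ge\max\{d,k,2\}$ with $(1-\gamma^k)^{\lfloor\ell/k\rfloor}\le\gamma^{k+1}$. For the chain started from $\sigma$ at time $s$, let $p^\sigma(u,\sigma')$ be the probability of the output word $u$ on $(s,s+\ell]$ and the final state $\sigma'$. Let $\nu^\sigma$ be the law of the final state, and put $\nu=\nu^{\sigma^\circ}$ for a fixed $\sigma^\circ\in\Sigma$. Write $\Sigma_a=o^{-1}(a)$. For a word $u$ ending in $a$ and for $\sigma'\in\Sigma_a$, define
\begin{equation}\label{eq:block}
\tilde p^{\,\sigma}(u,\sigma')=p^\sigma(u,\sigma')+\frac{p^\sigma(u,\Sigma_a)}{\nu^\sigma(\Sigma_a)}\,\big(\nu(\sigma')-\nu^\sigma(\sigma')\big).
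\end{equation}
By (a), we have $p^\sigma(u,\sigma')\ge\gamma\,p^\sigma(u,\Sigma_a)$. Moreover, $\nu^\sigma(\Sigma_a)\ge\gamma^k$, and $|\nu(\sigma')-\nu^\sigma(\sigma')|\le\gamma^{k+1}$ by the choice of $\ell$. Hence $\tilde p^{\,\sigma}\ge0$. Summing over $u$, we see that $\tilde p^{\,\sigma}$ is a probability distribution whose final state has law $\nu$, for every $\sigma$.

By (b), the restriction of $\nu-\nu^\sigma$ to $\Sigma_a$, run forward from time $s+\ell$, gives weight zero to every output word. Therefore, replacing $\ell$ steps of the chain by one draw from $\tilde p^{\,\sigma}$ does not change the law of the whole output sequence.

\emph{Steering moves.} Fix one state in each $\Sigma_a$, and let $\hat\psi_t$ be the state so assigned to $\psi_t$. Given $\sigma$ at time $t-1$, take the least $t'\ge t$ for which an allowed path leads from $\sigma$ to $\hat\psi_{t'}$ at time $t'$. Let $\theta_t(\sigma)$ be the first step of such a path, with ties broken by a fixed order. Since $t'\le t-1+k$, the map $\theta_t$ is local. Any $k$ consecutive maps $\theta_t$ bring every state onto the path $\hat\psi$ and keep it there.

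\emph{The schedule.} Choose an integer $c$ with $\epsilon=\ell/c<\gamma$. The noise consists of independent variables $\zeta_t$, uniform on $[c]$, and $\omega_t$, uniform on $[0,1]$. Complete $\{\zeta_{t-\ell},\dots,\zeta_{t-1}\}$ to an $\ell$-element subset of $[c]$ by adding the smallest missing values. Call $t$ \emph{stale} if $\zeta_t$ lies in this subset, and \emph{fresh} otherwise. Given the past, $t$ is stale with probability exactly $\epsilon$.

Two fresh times within distance $\ell$ have different values of $\zeta$. For $j=1,\dots,c$ in turn, select each fresh $t$ with $\zeta_t=j$ that has no previously selected time within distance $\ell$. Selected times are more than $\ell$ apart, and every fresh time is within distance $\ell$ of a selected one. Whether $t$ is selected depends only on $\zeta$ within distance $c\ell$ of $t$. Call $t+(c+1)\ell$ a \emph{tick} when $t$ is selected. Thus the noise up to time $s$ determines all ticks up to time $s+\ell$.

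Call $s$ a \emph{decision time} if there is no tick in $(s,s+\ell)$. Among any $\ell$ consecutive times, one is a decision time. Algorithm \ref{alg} leads from each decision time to the next.

\medskip
\begin{algorithm}[H]
\caption{One move from the state $\sigma_s$ at a decision time $s$}\label{alg}
1. If $s+\ell$ is a tick, draw $\sigma_{s+\ell}$ from $\nu$ using $\omega_{s+\ell}$. Then draw the output word from $\tilde p^{\,\sigma_s}(\,\cdot\mid\sigma_{s+\ell})$ using $\omega_{s+1}$.\\
2. Otherwise, if $s+1$ is stale, set $\sigma_{s+1}=\theta_{s+1}(\sigma_s)$.\\
3. Otherwise, draw $\sigma_{s+1}$ from $\big(B_{s+1}(\sigma_s,\cdot)-\epsilon\,\delta_{\theta_{s+1}(\sigma_s)}\big)/(1-\epsilon)$ using $\omega_{s+1}$.\\
4. In cases 2 and 3, output $o(\sigma_{s+1})$.
\end{algorithm}
\medskip

\emph{The law of the output.} Given the noise up to time $s$, the move has law $\tilde p^{\,\sigma_s}$ or $B_{s+1}(\sigma_s,\cdot)$. Fix an event involving finitely many outputs. At each decision time, consider the probability that this event would have if the run were continued with the matrices $B_t$. These probabilities form a bounded martingale, by the property of block moves proved above. Hence any run started at the first decision time after a fixed, sufficiently early time has the law in (b) on $[s+d,\infty)$.

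\emph{The window.} Consider an interval $I=[s,s+(c+2)\ell+k]$. If $I$ contains a tick, the state at that tick does not depend on the earlier states. If it does not, no time in $[s,s+k]$ is fresh. Then the $k$ moves after $s$ are steering moves, and $\sigma_{s+k}=\hat\psi_{s+k}$. In either case, all runs started before $s-\ell$ coincide from the end of $I$ on. The common output at time $t$ of all sufficiently early runs is therefore a fixed function of $x$ and of the noise in a bounded window around $t$.

Only finitely many distributions are ever sampled, so $\omega_t$ can be replaced by a finite-valued variable. If the $B_t$ are rational, so are these distributions, and that variable can be uniform.
\end{proof}

From now on, we assume \eqref{S} and \eqref{C}, and we take $\Lambda$ and $\psi$ from Lemmas \ref{lem:link} and \ref{lem:track}. Fix $r\ge m$ such that $P^r$ and $Q^r$ are positive and $\psi_t$ depends only on $x_{t-r},\dots,x_t$. The sampler of \cite{DF} is given by the stochastic matrices
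\[
K_t(a,b)=\frac{Q(a,b)\Lambda(b,x_t)}{(Q\Lambda)(a,x_t)},\qquad K_{s,t}=K_{s+1}\cdots K_t .
\]
Each $K_t$ has the same zero entries as $Q$. For fixed $x$, we write $\E_x$ for expectation over the \emph{base chain} $y$, which moves from $y_{t-1}$ to $y_t$ according to $K_t$.

We next define the signal that drives the feedback. By Lemma \ref{lem:link}, there is an $n\times m$ matrix $C$ with $\Lambda C=Q^r$. Put
\[
f(b\mid i,j)=\frac{C(i,b)\Lambda(b,j)+\frac1m(P^r-C\Lambda)(i,j)}{P^r(i,j)} .
\]
These numbers may be negative. Since $\Lambda P^r=Q^r\Lambda=\Lambda C\Lambda$, they satisfy
\begin{equation}\label{eq:f}
\sum_b f(b\mid i,j)=1,\qquad \sum_i\Lambda(a,i)P^r(i,j)f(b\mid i,j)=Q^r(a,b)\Lambda(b,j).
\end{equation}
Let $f_s$ be the vector $f(\,\cdot\mid x_s,x_{s+r})$. Define a scalar $e_s$ and a zero-sum vector $g_s$ by
\[
e_s=\frac{f_s(y_{s+r})}{Q^r(y_s,y_{s+r})}\prod_{t=s+1}^{s+r}\frac{Q(y_{t-1},y_t)}{K_t(y_{t-1},y_t)}-1,
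\qquad g_s=e_s\,(\delta_{y_{s+r}}-\delta_1).
\]

\begin{Lemma}\label{lem:signal}
(i) For every $x$, we have $\E_x[g_s\mid y_{\le s}]=f_s-\delta_{y_s}K_{s,s+r}$.

(ii) Let $x=X$ be the $P$-chain, and start the base chain at $y_0=a$ with probability $\pi_Q(a)\Lambda(a,X_0)/\pi_P(X_0)$. Then $(y_t)_{t\ge0}$ is the $Q$-chain, and $\E[e_s\mid y_0,\dots,y_{s+r},X_{s+r}]=0$ for all $s\ge0$.
\end{Lemma}

\begin{proof}
(i) Multiply the base probability of a path from $y_s$ to $y_{s+r}$ by $1+e_s$. The result is $f_s(y_{s+r})$ times the probability of that path for the $Q$-chain conditioned on both endpoints. Hence $\E_x[(1+e_s)\delta_{y_{s+r}}\mid y_{\le s}]=f_s$. Summing the coordinates gives $\E_x[e_s\mid y_{\le s}]=0$, and the claim follows.

(ii) The starting law is well defined because $\pi_Q\Lambda=\pi_P$. From $\Lambda P=Q\Lambda$ and the definition of $K_t$, induction on $s$ gives
\begin{equation}\label{eq:DF}
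\Pr\{y_0,\dots,y_s,\ X_s=i\}=\pi_Q(y_0)\prod_{t=1}^sQ(y_{t-1},y_t)\cdot\Lambda(y_s,i).
\end{equation}
Summing over $i$ proves the first claim. By \eqref{eq:DF}, the integral of $1+e_s$ over the event specified by $y_0,\dots,y_{s+r}$ and $X_{s+r}=j$ is
\[
\pi_Q(y_0)\prod_{t=1}^{s+r}Q(y_{t-1},y_t)\cdot\frac{\sum_i\Lambda(y_s,i)P^r(i,j)f(y_{s+r}\mid i,j)}{Q^r(y_s,y_{s+r})}.
\]
By \eqref{eq:f}, the fraction equals $\Lambda(y_{s+r},j)$. So the integral is the probability of the event, which proves the second claim.
\end{proof}

The feedback must act with a long delay, and its coefficients must eventually decay very fast. We obtain them from a polynomial without small zeros, a device familiar from stabilization by stable controllers \cite{YBL}.

\begin{Lemma}\label{lem:poly}
For all $N\ge2$ and $\Gamma>1$, there is a rational polynomial $U(z)=\sum_{j=0}^Du_jz^j$, with $u_0=1$ and no zeros in $|z|\le\Gamma$, such that
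\[
\frac1{U(z)}=\sum_{L\ge0}h_Lz^L=1-z+\sum_{L\ge N}h_Lz^L,\qquad |h_L|\le2 .
\]
\end{Lemma}

\begin{proof}
The entire function $E(z)=\exp\big(\sum_{j=1}^{N-1}z^j/j\big)$ has no zeros and agrees with $1/(1-z)$ modulo $z^N$. The coefficients of $1/E$ are bounded in absolute value by those of $E$, and hence by $1$. Let $U$ be a Taylor polynomial of $E$ of degree at least $N$, so large that $U$ has no zeros and $|1/U-1/E|\le1$ on $|z|\le\Gamma$. Cauchy's estimate on the unit circle gives $|h_L|\le2$.
\end{proof}

We now fix the constants. Let $\kappa$ be the smallest positive entry of the possible matrices $K_t$. All entries of $K_{t-r,t}$ are at least $\kappa^r$, so these products contract zero-sum vectors uniformly. Since $g_s$ is bounded, there are $C_0$ and $\rho>1$ such that
\begin{equation}\label{eq:decay}
\|g_sK_{s+r,s+L}\|_1\le C_0\rho^{-2L}\qquad\text{for all }L\ge r .
\end{equation}
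Put $\eta=(1-1/\rho)/2$ and $\Gamma=4/\kappa$. Choose first $N\ge3r$, then $U$ as in Lemma \ref{lem:poly}, and then $M>N$, so that
\begin{equation}\label{eq:const}
2C_0\sum_{L\ge N}\rho^{-L}\le\frac{\eta\kappa^r}2,\qquad
C_0\kappa^{-r}\sum_{k\ge0}\Gamma^k|h_{M+k}|\le\frac{\eta\kappa^r}4 .
\end{equation}

Let $\cH$ be the space of sequences $T=(T(k))_{k\ge0}$ of zero-sum vectors in $\R^m$ that satisfy
\begin{equation}\label{eq:rec}
\sum_{j=0}^Du_jT(k-j)=0\qquad\text{for all }k\ge D .
\end{equation}
It is finite-dimensional and closed under $T\mapsto T(\cdot+1)$. It contains $(h_{M+k}v)_{k\ge0}$ for every zero-sum $v$. The generating function of any $T\in\cH$ is a polynomial divided by $U$, so $\|T\|=\sum_k\Gamma^k\|T(k)\|_1$ is a finite norm. We also need two weights, for staying on the track and for joining it:
\[
\alpha_t=\frac{\mathbf 1\{y_{t-1}=\psi_{t-1},\ y_t=\psi_t\}}{K_t(\psi_{t-1},\psi_t)},\qquad
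\beta_t=\frac{\mathbf 1\{y_t=\psi_t\}}{K_{t-r,t}(y_{t-r},\psi_t)} .
\]

The feedback is the following recursion for $T_t\in\cH$, a zero-sum vector $S_t$, and a scalar $Z_t$:
\begin{align}
T_t(k)&=\alpha_{t-r}\,T_{t-1}(k+1)K_t+\beta_{t-r}\,h_{M+k}\,Z_{t-M}\,g_{t-M}K_{t-M+r,t},\label{eq:T}\\
S_t&=\sum_{L=N}^{M-1}h_L\,Z_{t-L}\,g_{t-L}K_{t-L+r,t}+T_t(0),\label{eq:Sdef}\\
Z_t&=Z_{t-1}+\frac{S_t(y_t)}{K_{t-r,t}(y_{t-r},y_t)} .\label{eq:Z}
\end{align}
The scalar $Z_t$ will serve as a density with respect to the base chain. Signals of age at least $M$ are stored in $T_t$, and they survive only while $y$ follows the track.

Put $\bar y_t=(y_{t-M+1},\dots,y_t)$ and $v_t=(Z_t,\dots,Z_{t-M+1},T_t)\in\R^M\oplus\cH$. The recursion reads $v_t=v_{t-1}A_t$, where the linear map $A_t$ depends only on $x$ and $y$ in $[t-M,t]$. We may start it at any time $s$ from any pair $(\bar y,v)$, where $\bar y$ is an allowed word of the $Q$-chain. For a fixed start, $T_t$ and $S_t$ are functions of $y_{\le t-r}$. Therefore,
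\begin{equation}\label{eq:inject}
\E_x\big[(Z_t-Z_{t-1})\delta_{y_t}\mid y_{\le t-r}\big]=S_t\qquad\text{for }t\ge s+r .
\end{equation}
Since $S_t$ is zero-sum, $\E_xZ_t$ has the same value for all $t\ge s+r$. We call this value the \emph{mass} $\mu_s(\bar y,v)$. It is linear in $v$ and local in $x$. Conditioning on the first step gives
\begin{equation}\label{eq:harm}
\mu_s(\bar y_s,v)=\E_x\big[\mu_{s+1}(\bar y_{s+1},vA_{s+1})\big].
\end{equation}

The next lemma shows that the recursion, in spite of its signs, describes an ordinary finite-state chain. The passage through a polyhedral cone follows Heller \cite{Heller}.

\begin{Lemma}\label{lem:pos}
There are vectors $z_1=(1,0,\dots,0),z_2,\dots,z_p$ of positive mass, and local stochastic matrices $B_t$ on the pairs $(\bar y,i)$, $i\in[p]$, with the following properties. The transition from $(\bar y,i)$ to $(\bar y',j)$ has positive probability exactly when $\bar y'$ can follow $\bar y$. For the $B$-chain started from $(\bar y,i)$ at time $s$, every function $F$ of $y_{\le t}$, $t\ge s$, has expectation
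\begin{equation}\label{eq:dens}
\E_x[Z_{t+r}F]\,/\,\mu_s(\bar y,z_i),
\end{equation}
where the recursion starts from $(\bar y,z_i)$. If $P$ and $Q$ are rational, the $B_t$ can be chosen rational.
\end{Lemma}

\begin{proof}
Let $\cK$ be the set of vectors $(1,c_1,\dots,c_{M-1},T)$ with $|c_j|\le\rho^j$ and $\|T\|\le\eta\kappa^r$. It is a compact convex body in the hyperplane where the first coordinate is $1$. Suppose that $v_{t-1}\in\cK$. We have $\alpha_{t-r}\le1/\kappa$ and $\beta_{t-r}\le\kappa^{-r}$. From \eqref{eq:decay} and \eqref{eq:const}, we obtain
\[
\|T_t\|\le\frac{\|T_{t-1}\|}{\kappa\Gamma}+\frac{\eta\kappa^r}4\le\frac{\eta\kappa^r}2,\qquad
\|S_t\|_1\le\eta\kappa^r,\qquad |Z_t-1|\le\eta .
\]
Thus $Z_t\ge1-\eta>\max\{1/\rho,1/2\}$. It follows that $|Z_{t-j}|\le\rho^{j-1}<\rho^jZ_t$ for $1\le j<M$, and that $\|T_t\|<\eta\kappa^rZ_t$. So $v_t/Z_t$ lies in the interior of $\cK$. In particular, $Z$ stays positive, and every vector of $\cK$ has positive mass.

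There are finitely many possible maps $A_t$, so these normalized images form a compact subset of the interior of $\cK$. Choose a polytope inside $\cK$ that contains this subset and $z_1$ in its interior, and let $z_2,\dots,z_p$ be its vertices. An interior point of the polytope is a convex combination of $z_1,\dots,z_p$ with all weights positive. Hence, for each possible $A$, we can write $z_iA=\sum_jG_A(i,j)z_j$ with all $G_A(i,j)>0$. When $\bar y_t$ can follow $\bar y_{t-1}$, define
\[
B_t\big((\bar y_{t-1},i),(\bar y_t,j)\big)=K_t(y_{t-1},y_t)\,G_{A_t}(i,j)\,\frac{\mu_t(\bar y_t,z_j)}{\mu_{t-1}(\bar y_{t-1},z_i)},
\]
and let all other entries be zero. By \eqref{eq:harm}, $B_t$ is stochastic. Along a path, the masses telescope. After summing over the indices, the probability of $y_{s+1},\dots,y_t$ is its base probability times $\mu_t(\bar y_t,v_t)/\mu_s(\bar y,z_i)$. Since $\mu_t(\bar y_t,v_t)=\E_x[Z_{t+r}\mid y_{\le t}]$, this is \eqref{eq:dens}.

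In the rational case, choose $\Lambda$ and $C$ rational. The maps $A_t$ are then rational when $T$ is represented by $T(0),\dots,T(D-1)$, and the vertices and weights can be chosen rational as well.
\end{proof}

We now prove that the feedback erases the starting state exactly.

\begin{Lemma}\label{lem:forget}
There is $d$ such that, for all $x$ and $s$, the law of $(y_t)_{t\ge s+d}$ under the $B$-chain does not depend on its state at time $s$.
\end{Lemma}

\begin{proof}
We may take $s=0$. Consider two starts of the recursion, both scaled to have mass $1$. For a quantity computed from the recursion, let $\Delta[\,\cdot\,]$ be the difference of its expectations $\E_x$ under the two starts. Put
\[
w_t=\Delta[Z_t\delta_{y_t}]\in\R^m,\qquad \tau_t=\Delta[T_t]\in\cH .
\]
We first show that $w_t$ vanishes after a bounded time.

For $t\ge r$, the vector $w_t$ is zero-sum, because the masses agree. So \eqref{eq:inject} and Lemma \ref{lem:signal}(i) give
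\begin{equation}\label{eq:w}
w_t=w_{t-1}K_t+\Delta[S_t],\qquad \Delta[Z_tg_t]=-w_tK_{t,t+r}\qquad(t\ge r).
\end{equation}
Let $t_0=M+r$ and $t>t_0$. By \eqref{eq:T}, $T_{t-1}$ is a function of $y_{\le t-1-r}$ that vanishes unless $y_{t-1-r}=\psi_{t-1-r}$. On this event, $\alpha_{t-r}$ has conditional mean $1$. Likewise, $Z_{t-M}g_{t-M}$ is a function of $y_{\le t-2r}$, given which $\beta_{t-r}$ has mean $1$. Consequently,
\begin{equation}\label{eq:tau}
\tau_t(k)=\tau_{t-1}(k+1)K_t-h_{M+k}\,w_{t-M}K_{t-M,t}.
\end{equation}
Iterating back to time $t_0$, we get
\[
\tau_t(0)=\tau_{t_0}(t-t_0)K_{t_0,t}-\sum_{s=r+1}^{t-M}h_{t-s}\,w_sK_{s,t}.
\]
We substitute this into \eqref{eq:Sdef} and \eqref{eq:w}. Since $h_0=1$, $h_1=-1$ and $h_2=\dots=h_{N-1}=0$, the result is
\[
c_t:=\sum_{s=r+1}^{t}h_{t-s}\,w_sK_{s,t}=\tau_{t_0}(t-t_0)K_{t_0,t}\qquad(t>t_0).
\]
The sequences $u$ and $h$ are inverse to each other under convolution. Hence, for $t\ge t_1:=t_0+D+1$,
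\[
w_t=\sum_{j=0}^Du_j\,c_{t-j}K_{t-j,t}
=\Big(\sum_{j=0}^Du_j\,\tau_{t_0}(t-t_0-j)\Big)K_{t_0,t}=0\qquad\text{(from \eqref{eq:rec}).}
\]

Let $d=t_1+M$. For $t>d$, equations \eqref{eq:Sdef} and \eqref{eq:w} now give $\tau_t(0)=0$. By \eqref{eq:tau}, this means that
\begin{equation}\label{eq:old}
\tau_d(t-d)K_{d,t}=0\qquad(t>d).
\end{equation}

We claim that $\Delta[Z_tF]=0$ for every $t\ge t_1$ and every function $F$ of finitely many $y_j$ with $j\ge\min\{t,d\}$. For $t\le d$, this follows from $w_t=0$ and the Markov property of the base chain. For $t>d$, we argue by induction. Expanding $T_t(0)$ back to time $d$ by \eqref{eq:T}, we can write \eqref{eq:Z} as
\[
Z_t=\sum_{s=t_1}^{t-1}Z_sH_s+\big\langle T_d(t-d)K_{d,t},\,H\big\rangle .
\]
Here $H_s$ is a function of $y_s,\dots,y_t$, the vector $H$ is a function of $y_{d-r},\dots,y_t$, and neither depends on the start. By the induction hypothesis, $\Delta[Z_sH_sF]=0$. Finally, $T_d$ is a function of $y_{\le d-r}$ that vanishes unless $y_{d-r}=\psi_{d-r}$. By the Markov property at time $d-r$, the last term contributes
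\[
\big\langle\tau_d(t-d)K_{d,t},\ \E_x[HF\mid y_{d-r}=\psi_{d-r}]\big\rangle=0\qquad\text{(from \eqref{eq:old}).}
\]
This proves the claim, and the lemma follows from \eqref{eq:dens}.
\end{proof}

We can now prove our main result.\begin{Theorem}\label{th:main}
Let $P$ and $Q$ be finite, irreducible and aperiodic stochastic matrices. Then $Q\in\cA(P)$ if and only if \eqref{S} and \eqref{C} hold. If, in addition, $P$ and $Q$ are rational, the noise can be taken uniform on a finite set.
\end{Theorem}

\begin{proof}
Necessity is Theorem \ref{th:nec}. For sufficiency, let $G$ be the graph of allowed words of length $M$ of the $Q$-chain, which is strongly connected and aperiodic. Put $o(\bar y,i)=\bar y$. The words $(\psi_{t-M+1},\dots,\psi_t)$ form a local path in $G$. By Lemmas \ref{lem:pos} and \ref{lem:forget}, the matrices $B_t$ satisfy the hypotheses of Lemma \ref{lem:sync}, with $d+M$ in place of $d$. Keeping the last letter of each output word, we obtain a sliding aggregation $Y$. Given $X$, the law of $(Y_t)_{t\ge d+M}$ is that of the $B$-chain started at time $0$ from any state.

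It remains to compute this law after averaging over $X$. Draw $y_0$ as in Lemma \ref{lem:signal}(ii), extend it to a word $\bar y_0$ in a fixed way, and start from $z_1$. Then $Z_s=0$ for $s<0$ and $Z_s=1$ for $0\le s<N$, so the mass is $1$. Expanding \eqref{eq:T} completely, we obtain
\[
Z_t=Z_{t-1}+\sum_{s=0}^{t-N}Z_s\,e_s\,H_{s,t},
\]
where $H_{s,t}$ depends only on $(X_j,y_j)$ for $s+r\le j\le t$. Indeed, the earliest track weight attached to $e_s$ is $\beta_{s+M-r}$, which involves only times from $s+M-2r\ge s+r$ on. We iterate this identity and group the resulting products by their earliest factor $e_s$. This gives
\[
Z_t=1+\sum_{s=0}^{t-N}e_s\,H'_{s,t},
\]
where $H'_{s,t}$ again depends only on $(X_j,y_j)$ for $j\ge s+r$.

Under the law of Lemma \ref{lem:signal}(ii), the pair $(X_t,y_t)$ is a Markov chain. Therefore $e_s$ has conditional mean zero given all of $y$ and all $X_j$ with $j\ge s+r$. It follows that $\E[Z_{t+r}F]=\E[F]$ for every function $F$ of $y_0,\dots,y_t$. By \eqref{eq:dens} and Lemma \ref{lem:signal}(ii), the output averaged over $X$ is the $Q$-chain. Since $Y$ is stationary and has this law on a half-line, $Y$ is the $Q$-chain. The rational case follows from the last assertions of Lemmas \ref{lem:sync} and \ref{lem:pos}.
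\end{proof}

\begin{Corollary}\label{cor:class}
For finite, irreducible and aperiodic stochastic matrices, the following hold.
\begin{enumerate}
\item[(i)] We have both $Q\in\cA(P)$ and $P\in\cA(Q)$ if and only if $P$ and $Q$ have the same Jordan blocks with nonzero eigenvalue. In particular, the time reversal of $P$ belongs to $\cA(P)$.
\item[(ii)] For rational $P$ and $Q$, one can decide in polynomial time whether $Q\in\cA(P)$.
\item[(iii)] Suppose that $P$ is diagonalizable with real eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$, as is every lazy reversible chain. For each $m\le n$, the set $\cA(P)$ contains an $m$-state matrix with eigenvalues $\lambda_1,\dots,\lambda_m$. The least number of states of a matrix $Q\in\cA(P)$ with $P\in\cA(Q)$ is the rank of $P$.
\end{enumerate}
\end{Corollary}

\begin{proof}
(i) Equal nonzero spectra give $\tr P^k=\tr Q^k$ for all $k\ge1$, so \eqref{C} holds in both directions. The time reversal of $P$ is similar to its transpose, and hence to $P$.

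(ii) List the invariant factors of each matrix from the largest down, padded with $1$'s. Condition \eqref{S} says that each factor of $Q$, with its powers of $z$ removed, divides the corresponding factor of $P$. These polynomials are computable in polynomial time \cite{Villard}. By Wielandt's bound, $Q^k$ is positive for $k>(m-1)^2$, so \eqref{C} needs to be checked only for $k\le(m-1)^2$.

(iii) Let $\Pi_k$ be the stochastic matrix on $[m]$ that fixes $1,\dots,k-1$ and redraws the other states uniformly in $\{k,\dots,m\}$. These are nested orthogonal projections of ranks $1,\dots,m$. The stochastic matrix
\[
Q=\sum_{k=1}^{m-1}(\lambda_k-\lambda_{k+1})\Pi_k+\lambda_m\Pi_m
\]
is positive and symmetric, with eigenvalues $\lambda_1,\dots,\lambda_m$. Theorem \ref{th:main} gives the first claim. The rank of $P$ is its number of nonzero eigenvalues, so part (i) gives the second.
\end{proof}

\section{Approximation}\label{sec:approx}

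Theorem \ref{th:main} concerns only the law of the reduced chain. A useful reduction should also describe the trajectory from which it is computed. We now show that a finite window imposes no further restriction on this, up to an arbitrarily small error. A \emph{stationary coupling} of the two chains is a stationary process $(X^*,Y^*)$ whose components are the $P$-chain and the $Q$-chain.

\begin{Theorem}\label{th:approx}
Assume \eqref{S} and \eqref{C}. For every stationary coupling $(X^*,Y^*)$, every $k\ge0$ and every $\epsilon>0$, there is a sliding aggregation $Y$ of $X$ that is exactly the $Q$-chain and for which the laws of $(X_t,Y_t)_{|t|\le k}$ and $(X^*_t,Y^*_t)_{|t|\le k}$ are within $\epsilon$ in total variation.
\end{Theorem}

\begin{proof}
The idea is to start from any exact rule and to redraw its output inside long random intervals. A \emph{bridge} is a piece of a chain conditioned on its two endpoints.

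Let $Y^0$ be given by Theorem \ref{th:main}, with radius $R$. Choose $b>R$ so large that the following holds whenever $t-s>2b$. Under every $P$-bridge on $[s+R,t-R]$, and under every $Q$-bridge on $[s,t]$, the law of the \emph{middle part} $[s+b,t-b]$ is within $\epsilon/4$ of the stationary law. This is possible because the ratio of the two laws tends to $1$ uniformly as $b\to\infty$. By gluing couplings, any two such bridges have a coupling whose middle part is within $\epsilon/2$ of that of $(X^*,Y^*)$. Fix one such coupling for each length and each choice of endpoints.

Using new noise, mark each time independently with probability $p$. Call an interval $[s,t]$ between consecutive marks \emph{active} if $2b<t-s\le b'$. Choose $p$ small, and then $b'$ large, so that $[-k,k]$ lies in the middle part of an active interval with probability at least $1-\epsilon/2$.

Condition on the marks, on the noise used by $Y^0$, and on $X$ outside the open intervals $(s+R,t-R)$, where $[s,t]$ ranges over the active intervals. This determines $Y^0$ outside the open intervals $(s,t)$. The missing pieces of $X$ are conditionally independent $P$-bridges. In each active interval, keep $Y^0_s$ and $Y^0_t$, and redraw the symbols between them from the fixed coupling, conditionally on the piece of $X$. Call the result $Y$.

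The new pieces are conditionally independent $Q$-bridges. Since $Y^0$ is a $Q$-chain independent of the marks, $Y$ is a $Q$-chain as well. Active intervals have bounded length, so $Y$ is a sliding aggregation. The total variation error on $[-k,k]$ is at most $\epsilon/2+\epsilon/2$.
\end{proof}

Let $\bar H$ denote entropy rate, and let $\bar I(X;Y)=\bar H(X)+\bar H(Y)-\bar H(X,Y)$. Every stationary coupling satisfies $\bar I(X;Y)\le\min\{\bar H(X),\bar H(Y)\}$.

\begin{Corollary}
Assume \eqref{S} and \eqref{C}. For every $\epsilon>0$, there is a sliding aggregation $Y$ of $X$ that is exactly the $Q$-chain and satisfies
\[
\bar I(X;Y)>\min\{\bar H(X),\bar H(Y)\}-\epsilon .
\]
\end{Corollary}

\begin{proof}
Mixing Markov chains are isomorphic to Bernoulli shifts \cite{FO}. By Sinai's theorem \cite{Sinai}, a Bernoulli shift is a factor of every ergodic process whose entropy is at least as large. Hence there is a stationary coupling with $\bar H(X^*,Y^*)=\max\{\bar H(X),\bar H(Y)\}$. Choose $k$ such that the entropy per symbol of this coupling on $[-k,k]$ is within $\epsilon/2$ of its entropy rate. The entropy per symbol of a block is continuous in its law and bounds the entropy rate from above. Theorem \ref{th:approx} therefore gives a rule with $\bar H(X,Y)<\bar H(X^*,Y^*)+\epsilon$.
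\end{proof}

\section{Concluding Remarks}

We characterized the exact conversions between finite, irreducible and aperiodic Markov chains by randomized finite-window rules, and showed that these rules, when they exist, approximate all stationary couplings.

Neither condition implies the other. Two-state chains with positive matrices and different nonzero second eigenvalues satisfy \eqref{C} but not \eqref{S}. Conversely, let $Q$ be the simple random walk on a triangle, with eigenvalues $1,-\frac12,-\frac12$. Let $P$ be the walk on a pentagon that holds with probability $a\in(0,1)$, where $a+(1-a)\cos(4\pi/5)=-\frac12$. Then $-\frac12$ is a double eigenvalue of $P$, so \eqref{S} holds. However, $\tr P>0=\tr Q$, so no finite window can perform the reduction.

The noise cannot be omitted from Theorem \ref{th:main}. For instance, a deterministic finite-window function of fair coin tosses has only dyadic probabilities. We have not determined which further conditions govern deterministic rules between Markov chains.

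Our construction gives very large windows, and Corollary \ref{cor:class}(ii) decides only whether a rule exists. It would be useful to estimate the smallest window in terms of $P$ and $Q$. Another natural question is how the criterion changes when the source is a hidden Markov process.

\end{document}
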